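# Transcendental Operators Increase the Classification Capacity of Straight Line Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how the Vapnik Chervonenkis dimension of straight line programs with $L$ non-scalar instructions depends on the operators. For the arithmetic operations it is asymptotic to $L^3/3$, with or without division and real constants. Our main result is that adding any transcendental analytic operator strictly increases the leading constant when real linear combinations are free. For exp, log, sigmoid, trigonometric and Gaussian operators, free additions and subtractions suffice. We also find the exact constant for an infinite family of polynomial operators. Whenever we determine the constant, it is a sharp threshold for fitting labels on every reasonably separated sample, and it gives the limit of the Rademacher complexity.

*Keywords:* straight line program, Pfaffian operator, VC dimension, non-scalar complexity, Rademacher complexity

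## 1. Introduction

A symbolic regression system requires a set of operators and a measure of model complexity. Montaña et al. (2016) represent models by straight line programs (SLPs) and penalize the number $L$ of non-scalar instructions, leaving additions and subtractions free. They support this choice with an upper estimate of order $L^4$ for the Vapnik Chervonenkis dimension (VCD) of SLPs with Pfaffian operators. One of their motivations, given without proof, is that analytic operators have greater classification capacity. We ask whether this is so. At equal non-scalar length, can programs that use exp or a sigmoid fit more labels than arithmetic programs, and which operators have this effect?

The available bounds cannot decide this. For arithmetic programs, the method of Goldberg and Jerrum (1995) gives $\mathcal O(L^3)$, and Castro et al. (2003) give lower and upper estimates of orders $L^2$ and $L^{3+\varepsilon}$. For Pfaffian operators there are the upper bounds of Karpinski and Macintyre (1997). The lower bounds for neural networks (Koiran and Sontag (1997); Bartlett et al. (2019)) and the constructions that memorize separated samples (Vardi et al. (2022); Yang and Yang (2026)) are optimal at best up to constant factors. Li et al. (2026) separate sigmoid gates from threshold and ReLU gates on a particular Boolean function, which is a different comparison from ours.

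The comparison we want requires a lower bound that loses no constant factor. Theorem 1 gives the exact constant $1/3$ for arithmetic programs, and exact constants for a family of polynomial operators. The main result, Theorem 2, shows that the constant increases for every analytic operator whose graph is not part of a conic. Theorem 3 shows that these capacities are attained on all reasonably separated samples. To our knowledge, all three results are new.

We borrow several ideas. Table lookup with few products goes back to Paterson and Stockmeyer (1973), and extracting many bits from one parameter underlies the lower bounds cited above. Telgarsky (2016) and Chatziafratis et al. (2020) use iterated interval maps to study expressiveness. Our hashing step combines retrieval structures (Dietzfelbinger and Pagh (2008)) with random coding (Shannon (1959)). The new ingredients are a construction in which the same instructions perform both lookup and extraction, and a program of length two with five sign changes for each non-conic operator.

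The paper is organized as follows. Section 2 fixes the notation. Section 3 constructs short programs with many sign changes, and Section 4 turns sign changes into capacity. Section 5 proves the upper bound. Section 6 contains the main results, and Section 7 the conclusions.

## 2. Straight Line Programs and Classification Capacity

The number $n\ge1$ of variables is fixed. Logarithms are binary, $H$ is the binary entropy function, and $\mathcal A=\{+,-,*,/\}$.

**Definition 1.** Let $F$ be a set of operators and $\Lambda\in\{\mathbb Z,\mathbb R\}$. A *$\Lambda$-program over $F$ of length $L$* consists of instructions
$$u_i:=f_i(P_{i,1},\dots,P_{i,r_i}),\qquad f_i\in F\setminus\{+,-\},\quad 1\le i\le L,$$
and an output $\Phi$. Each $P_{i,j}$ is a $\Lambda$-linear combination of $1,x_1,\dots,x_n,u_1,\dots,u_{i-1}$. The output is a $\Lambda$-linear combination of $1$, the variables and all the $u_i$.

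The $\mathbb Z$-programs are the family $SLP_L(F,T)$ of Montaña et al. (2016) with the single constant $1$. The $\mathbb R$-programs arise from their universal SLP when its linear coefficients are real, and they cover every choice of constants.

**Definition 2.** A *sample* is a finite set $X\subset\mathbb R^n$. A program whose instructions are defined at all points of $X$ *realizes* the labeling $x\mapsto \operatorname{sign}\Phi(x)$, where $\operatorname{sign}y$ is $1$ for $y>0$ and $0$ otherwise. The VCD $V_\Lambda(F,L)$ is the largest size of a sample on which $\Lambda$-programs of length at most $L$ realize all labelings.

The *spread* $\Delta(X)$ is the ratio between the largest and the smallest distance of two distinct points of $X$. Our constants are values of
$$\alpha(\lambda)=\frac{4\lambda^3}{3(3\lambda-1)^2},\qquad \beta(\lambda)=\frac\lambda6+\frac{\lambda^3}{6(2\lambda-1)^2}\qquad(\lambda\ge1).$$
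Note that $\alpha(1)=\beta(1)=1/3$.

## 3. Analytic Operators and Sign Changes

A function on an interval has *$d$ sign changes* if it takes nonzero values of alternating signs at $d+1$ increasing points. An arithmetic program of length $k$ in one variable computes a rational function of degree at most $2^k$, so it has at most $2^k$ sign changes. We now show that most operators exceed this bound.

Call an analytic function $f$ on an open interval *non-conic* if $1,z,f,z^2,zf,f^2$ are linearly independent. Put $\omega_f=5(f''')^2-3f''f''''$.

**Lemma 1.** *Let $f$ be analytic on an open interval, and consider programs over $\mathcal A\cup\{f\}$.*

1. *If $f$ is non-conic, some $\mathbb R$-program of length 2 has five sign changes.*
2. *If moreover $\omega_f>0$ somewhere, some $\mathbb Z$-program of length 2 does. This condition holds for every non-conic $f$ that is analytic on all of $\mathbb R$.*
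3. *If $f''$ changes sign, then $f$ minus some affine function with rational coefficients has three sign changes.*

*Proof.* If $f$ is non-conic, the Wronskian of the six functions above is not identically zero. Choose $z_0$ where neither it nor $f''$ vanishes, and in case 2 also require $\omega_f(z_0)>0$. Introduce the affine coordinates
$$v=z-z_0,\qquad y=\frac{2\,(f(z)-f(z_0)-f'(z_0)v)}{f''(z_0)}=v^2+a_3v^3+a_4v^4+\cdots.$$
Along the graph, the function
$$q=y-v^2-a_3vy-(a_4-a_3^2)y^2$$
is $\mathcal O(v^5)$. Its order is exactly five, since the Wronskian is nonzero at $z_0$.

1\. We intersect the graph with a perturbed mirror image of itself. Put $x=v+a_3y/2$. Then $q=y-x^2-c_4y^2$ for a constant $c_4$, so the graph is locally
$$y=\varphi(x)=x^2+c_4x^4+c_5x^5+\mathcal O(x^6),\qquad c_5\ne0.$$
Let $(Z,Y)$ be the original coordinates of the plane, viewed as affine functions of $(x,y)$. The function $\Psi(x,y)=Y-f(Z)$ costs one instruction. Near the origin it equals $y-\varphi(x)$ times a nonvanishing factor. Evaluating $\Psi(-x+e_3y,\ y+e_1x)$ at the point $(z,f(z))$ therefore takes two instructions. For small $x,e_1,e_3$, the result is a nonvanishing factor times
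$$\psi(x)=\varphi(x)+e_1x-\varphi(-x+e_3\varphi(x)).$$

The leading term of $\psi$ is $2c_5x^5$ if $e_1=e_3=0$. It is $2e_3x^3$ if $e_1=0\ne e_3$, and $e_1x$ if $e_1\ne0$. Suppose $c_5>0$, the other case being symmetric. With $e_1=e_3=0$, take a small $x_1>0$ such that $\psi(\pm x_1)$ has sign $\pm$. Take $e_3<0$ small enough to preserve these signs, and then $0<x_2<x_1$ such that $\psi(\pm x_2)$ has sign $\mp$. Take $e_1>0$ small enough to preserve all four signs, and then $0<x_3<x_2$ such that $\psi(\pm x_3)$ has sign $\pm$. The six signs alternate.

2\. The functions $1,v,y,vy,y^2,q$ have orders $0,1,\dots,5$. Starting from $q$, add successively multiples of $y^2,vy,y,v,1$. Choose each multiple to reverse the sign immediately to the right of $0$, and small enough to preserve the signs at the points already selected. This gives a quadratic polynomial in $(v,y)$, arbitrarily close to $q$, with five sign changes along the graph.

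The quadratic part of $q$ has discriminant
$$5a_3^2-4a_4=\frac{\omega_f(z_0)}{9f''(z_0)^2}>0.$$
Hence the perturbed polynomial has the form $P_1P_2+P_3$, with each $P_i$ affine in $z$ and $f(z)$. Approximating the coefficients by rationals and clearing denominators gives the $\mathbb Z$-program.

For the last assertion, note that $(|f''|^{-2/3})''=\frac29|f''|^{-8/3}\omega_f$. Suppose $\omega_f\le0$ on $\mathbb R$. Then $|f''|^{-2/3}$ is concave on every interval where $f''\ne0$. A concave function cannot tend to $+\infty$ at a finite endpoint, so $f''$ has no zeros. A positive concave function on $\mathbb R$ is constant, so $f$ is quadratic, a contradiction.

3\. At a point where $f''$ changes sign, $f$ minus its tangent has odd order at least three. Tilting the tangent slightly in the appropriate direction gives three sign changes. They persist under rational approximation. □

## 4. Straight Line Programs as Memories

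Throughout this section we fix one of the following situations, with its constant $c$.

- **(P)** $F=\{+,-,*\}$ and $\Lambda=\mathbb Z$. Put $k=\lambda=1$ and $c=1/3$.
- **(G)** $F\supseteq\mathcal A$, and a $\Lambda$-program of length $k$ computes, on an open interval, an analytic function $g$ with $d>2^k$ sign changes. Put $\lambda=(\log d)/k$ and $c=\alpha(\lambda)$.
- **(U)** $F=\mathcal A\cup\{f\}$ and $\Lambda=\mathbb R$, where $f$ is analytic on an open interval and $f$ minus some affine function has $d\ge2$ sign changes. Put $k=1$, $\lambda=\log d$ and $c=\beta(\lambda)$.

In (U), choose $z_0$ with $f''(z_0)\ne0$ and set
$$G(z)=\frac{f(z_0+z)-f(z_0)-f'(z_0)z}{f''(z_0)}=\frac{z^2}2+\mathcal O(z^3).$$
Then $G$ costs one instruction, and some $g(z)=G(z)+\gamma z+\gamma'$ has $d$ sign changes.

Let $g_0(z)=z^2-1$. Choose two disjoint compact intervals for $g_0$, and $d$ for $g$, such that the function has opposite signs at the endpoints of each. Call them *branches*. Fix an integer $M$ so large that the image of each branch under its map, $Mg_0$ or $Mg$, contains all branches. Taking preimages successively gives the following property.

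**(I)** For any finite sequence of these maps, each with a prescribed branch, there is an initial value whose orbit visits the prescribed branches.

It is convenient to build a *draft* first. Its instructions are products, signs, and applications of $g$ in (G) or of $G$ in (U), each application counting as $k$ instructions. Its coefficients are rational if $\Lambda=\mathbb Z$ and real otherwise. A draft of length $\mathcal O(L)$ is *tame* on a set of inputs if:

- all coefficients and values have absolute value at most $2^{\mathcal O(L^2)}$;
- the arguments of $g$ or $G$ stay in a fixed compact subset of its domain;
- there are $(\log L)^{\mathcal O(1)}$ sign instructions, and their arguments have absolute value between $L^{-\mathcal O(1)}$ and $\mathcal O(1)$.

A binary Boolean gate costs at most one product.

### 4.1. Storing Words

**Lemma 2.** *Let $b$ be an integer with $\log^2L\le b\le\log^4L$. There is $N=(c+o(1))L^3/b$ such that, for all words $W_0,\dots,W_{N-1}\in\{0,1\}^b$, some tame draft of length $(1+o(1))L$ maps the binary expansion of each $i$ to $W_i$.*

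The draft is divided into blocks, and each input selects one of them. The earlier blocks compute column indicators of a table. The selected block looks up a number, and the later blocks iterate a map on that number. Different powers of a small parameter $t$ allow one instruction to play all three roles.

*Proof.* **Layout.** Let $v=\lfloor L^{1/3}\rfloor$, $w=v^2$ and $t=2^{-L^2}$. Let $a$ equal $1$, $2\lambda/(3\lambda-1)$ or $\lambda/(2\lambda-1)$ in (P), (G) or (U), respectively. Each block $s=1,2,\dots$ has $w$ steps $(s,j)$.

The first $\lfloor aL/w\rfloor$ blocks are *product blocks*. They have map $Mg_0$, and we put $d_s=r_s=2$. The next $\lfloor(1-a)L/(kw)\rfloor$ blocks have map $Mg$ and $d_s=d$. For them, put $r_s=1$ in (U) and $r_s=0$ in (G). In block $s$, mark $\lfloor w/b_s\rfloor$ disjoint *segments* of $b_s=\lceil b/\log d_s\rceil$ consecutive steps.

A *cell* is a tuple $(\sigma,j,i,p)$, where $(\sigma,j)$ is a step, $1\le i\le r_\sigma$, and $p$ is a step in a block before $\sigma$. An *address* is a cell together with a segment in a block after $\sigma$. The number of addresses is
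$$N=\sum_{\sigma<s}r_\sigma(\sigma-1)w^2\lfloor w/b_s\rfloor=(1+o(1))\frac{w^3}{b}\sum_{\sigma<s}r_\sigma(\sigma-1)\log d_s.$$
Evaluating this Riemann sum shows that $bN/L^3$ tends to
$$\frac13,\qquad \frac{a^3}3+\lambda a^2(1-a),\qquad \frac\lambda6+\frac{\lambda a^2}2-\frac{(2\lambda-1)a^3}3$$
in the three situations. In each of them the limit equals $c$.

Assign one word to each address, and encode it as a sequence of branches along the segment. For a cell $e$ in block $\sigma$, this prescribes branches in the later blocks; prescribe the unused steps arbitrarily. By (I), some orbit follows these branches. Let $\theta(e)$ be a rational number within $t$ of its initial value. These numbers are bounded independently of $L$.

**Control signals.** Identify each $j\le w$ with a pair $(j',j'')\in\{1,\dots,v\}^2$. Let $e^*=(\sigma,j^*,i^*,p^*)$ be the cell of the input address. The draft first computes the indicator of each segment and the following Boolean values:

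- $S_s=[\sigma=s]$ and $E_s=[\sigma<s]$;
- $R_{j,i}=[(j^*,i^*)=(j,i)]$;
- $C'_{s,j'}$, which is $1$ when $p^*$ lies in block $s$ and has first coordinate $j'$;
- $C''_{s,j''}$, defined likewise for the second coordinate.

Thus $C'_{s,j'}C''_{s,j''}=[p^*=(s,j)]$.

For each of the $\mathcal O(L^{2/3})$ pairs $\sigma<s$, the addresses form a Cartesian product of intervals. We number them consecutively and decode the input by comparisons and divisions with remainder, using $\mathcal O(L^{2/3}\log^2L)$ Boolean gates. There are $\mathcal O(L^{2/3}+L/b)$ signals, each costing $\mathcal O(\log L)$ gates. The total is $o(L)$.

**Main instructions.** Start with $z_{1,0}=0$. At step $(s,j)$, abbreviate $z=z_{s,j-1}$, $C'=C'_{s,j'}$, $C''=C''_{s,j''}$ and
$$\Theta_i=t\sum_p\theta(s,j,i,p)\,u_p,$$
where $p$ runs over the steps of earlier blocks. In a product block, set
$$u_{s,j}=(z+tC'+t^2R_{j,1}+\Theta_2)(z+tC''+t^2R_{j,2}+\Theta_1),\qquad z_{s,j}=M(u_{s,j}-E_s).\tag{1}$$
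In the other blocks of (U), set
$$\begin{aligned}u_{s,j}&=G\big(z+t(C'+C'')+t^2R_{j,1}+\Theta_1\big)-\tfrac12t^2(C'+C'')-\tfrac12t^4R_{j,1},\\ z_{s,j}&=M(u_{s,j}+\gamma z+\gamma'E_s).\end{aligned}\tag{2}$$
Each of these steps costs one instruction. Both kinds of block end with two further products:
$$z_{s+1,0}=E_s\cdot z_{s,w}+S_s\cdot t^{-5}\sum_{j}u_{s,j}.\tag{3}$$
In the other blocks of (G), simply set $z_{s,j}=Mg(z)$ and $z_{s+1,0}=z_{s,w}$. The total length is $(1+o(1))L$.

**Analysis.** Let $Q=K^L$ for a sufficiently large constant $K$. Every fixed power of $LQ$ is $o(1/t)$.

*Blocks $s<\sigma$.* Here $E_s=S_s=0$, so (3) gives $z_{s,0}=0$ for all $s\le\sigma$. We claim that
$$u_p=t^2[p=p^*]+\mathcal O(Qt^3),\qquad |u_p|\le2t^2.\tag{4}$$
Suppose the second bound holds at all earlier steps. The linear recurrence for $z$ gives $|z|\le Qt^2$, and $\Theta_i=\mathcal O(Lt^3)$. Then (1) gives $u_{s,j}=t^2C'C''+\mathcal O(Qt^3)$. So does (2), since $(C'+C'')^2=C'+C''+2C'C''$. This proves (4) by induction.

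*Block $\sigma$.* Here $E_\sigma=C'=C''=0$. By (4),
$$\Theta_i=t^3\theta(\sigma,j,i,p^*)+\mathcal O(LQt^4).$$
Suppose $|z|\le t^4$. Expanding (1), with $R_{j,1}R_{j,2}=0$, or (2), with $R_{j,1}^2=R_{j,1}$, gives
$$u_{\sigma,j}=t^5\sum_{i\le r_\sigma}R_{j,i}\,\theta(\sigma,j,i,p^*)+\mathcal O(LQt^6).$$
These values are $\mathcal O(t^5)$, so the recurrence keeps $|z|\le Qt^5\le t^4$ throughout the block. By (3),
$$z_{\sigma+1,0}=\theta(e^*)+\mathcal O(L^2Qt).$$

*Blocks $s>\sigma$.* Here $E_s=1$ and $S_s=C'=C''=0$. As long as the states remain near the prescribed branches, all the $u_p$ are bounded and $\Theta_i=\mathcal O(Lt)$. Each step then applies its map with an additive error $\mathcal O(Lt)$. The maps are Lipschitz near the branches. By induction, every state is within $\mathcal O(L^2Q^2t)$ of the orbit chosen for $e^*$.

**Reading.** Treat each of the two maps separately. Over the segments with that map, sum the products of the segment's indicator and its initial state. If the addressed segment has the other map, add a default value: a rational number within $t$ of a point whose orbit stays in the branches for $b$ steps. This costs $\mathcal O(L/b)$ products.

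Iterate the map on the selected value for the length of a segment. Compare the state before each step, using signs, with fixed rational points that separate the branches. The errors are $\mathcal O(L^2Q^3t)=o(1)$, so these comparisons have constant margin and recover the branches. A Boolean circuit of size $b^{\mathcal O(1)}$ selects the relevant sequence and converts it to the word. The estimates above also show that the draft is tame. □

### 4.2. Addressing a Sample

**Lemma 3.** *Let $X$ have $m=\mathcal O(L^3)$ points. A program with rational coefficients and $\log\Delta(X)+\mathcal O(\log L)$ products computes a number $\xi(x)$, from which a tame draft of length $\kappa=\mathcal O(\log L)$ computes pairwise distinct strings $\operatorname{key}(x)\in\{0,1\}^\kappa$, $x\in X$. We may require $2^\kappa\ge L^5$.*

*Proof.* By a union bound, a standard Gaussian linear form has positive probability of multiplying every distance in $X$ by a factor between $m^{-2}$ and $m$. Hence some rational affine function $\ell$ maps $X$ into $[1/2,1]$ with gaps at least $1/(4m^3\Delta(X))$. Let $h=\lceil\log(4m^3\Delta(X))\rceil$ and $\rho\in[1/2,1]$. Iterating $z\mapsto z^2-2$ on $\rho\ell(x)$ computes
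$$\xi(x)=2\cos\big(2^h\arccos(\rho\ell(x)/2)\big)$$
with $h$ products.

For distinct $y,y'\in\ell(X)$, the two values of $\xi$ differ by $4|\sin\psi_+\sin\psi_-|$, where
$$\psi_\pm=2^{h-1}\big(\arccos(\rho y/2)\pm\arccos(\rho y'/2)\big).$$
Differentiation and the mean value theorem give $\nu\le|d\psi_\pm/d\rho|\le2\nu$, with $\nu=2^{h-2}|y\pm y'|\ge1/4$. For uniform $\rho$, the probability that $|\sin\psi_\pm|\le\eta$ is therefore $\mathcal O(\eta)$. Take $\eta$ to be a small multiple of $m^{-2}$. A union bound and continuity give a rational $\rho$ for which all gaps of $\xi(X)$ are $\Omega(m^{-4})$.

Put $\xi'=(\xi+2)/8+\tau$ with $0\le\tau<1/2$. Take $\kappa=\mathcal O(\log L)$ such that $2^{-\kappa}$ is smaller than $L^{-5}$ and than all gaps of $\xi'(X)$. Another union bound gives a rational $\tau$ for which each $\xi'(x)$ is at distance more than $2^{-\kappa}/(4m)$ from $2^{-\kappa}\mathbb Z$. The key consists of the first $\kappa$ binary digits of $\xi'$, namely $y_i=\operatorname{sign}(\xi'-\sum_{j<i}2^{-j}y_j-2^{-i})$. □

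**Lemma 4.** *Fix $0\le\delta<1/2$ and $0<\eta<1$. Let $B=\lceil\log^3L\rceil$ and $b=\lceil(1-H(\delta))B+\log^2L\rceil$. Suppose that $N\le L^3$, that $m\le(1-\eta)NB$, and that $L$ is large. For every labeling of $m$ keys as above, there are words $W_0,\dots,W_{N-1}\in\{0,1\}^b$ and Boolean circuits $h_1,h_2$ of size $(\log L)^{\mathcal O(1)}$ such that $h_2(y,W_{h_1(y)})$ is the label of $y$ for all but at most $\delta m$ keys $y$.*

*Proof.* Evaluate a random polynomial of degree less than $B$ over $\mathbb F_{2^\kappa}$ at $y$, read the result as an integer, and let $h_1(y)$ be its residue modulo $N$. The values are $B$-wise independent. The number $Z$ of keys in a given fibre has mean $\mu\le(1-\eta+o(1))B$. With $j=\lceil\eta B/2\rceil$,
$$\Pr(Z>B)\le \mathbb E\binom Zj\Big/\binom Bj\le\Big(\frac{\mu}{B-j}\Big)^j=2^{-\Omega(B)}.$$
We can therefore fix $h_1$ so that every fibre contains at most $B$ keys.

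Let $h_2$ be one coordinate of a random polynomial of degree less than $2B$ over $\mathbb F_{2^{\kappa+b}}$. On a fibre with $B'\le B$ keys, the $2^b$ strings $(h_2(y,W))_y$ are uniform and pairwise independent. Each of them differs from the desired labels in at most $\delta B'$ places with probability
$$p\ge2^{-B'}\binom{B'}{\lfloor\delta B'\rfloor}\ge2^{-(1-H(\delta))B-\mathcal O(\log B)}.$$
By Chebyshev's inequality, the probability that no word works is at most $1/(2^bp)=o(L^{-3})$. Some $h_2$ therefore admits a suitable word for every fibre. Horner's rule gives the circuit sizes. □

### 4.3. From Drafts to Programs

**Lemma 5.** *The sign instructions of a tame draft can be replaced by $(\log L)^{\mathcal O(1)}$ products with rational coefficients, changing the output by $o(1)$ on its inputs.*

*Proof.* The odd polynomial $\pi(y)=(3y-y^3)/2$ maps $[0,1]$ increasingly onto itself. It satisfies $\pi(y)\ge11y/8$ on $[0,1/2]$ and $1-\pi(y)\le\frac32(1-y)^2$ on $[0,1]$. After a constant rescaling, $\mathcal O(\log L)$ iterations followed by $y\mapsto(1+y)/2$ thus approximate a sign within $2^{-L^4}$. This remains true if the argument is perturbed by half its margin.

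Make this replacement for every sign. While errors are small, each other instruction multiplies them by at most $2^{\mathcal O(L^2)}$. By induction, all errors are at most $2^{\mathcal O(L^3)-L^4}$. In particular, all margins and domains are respected. □

**Proposition 1.** *In each of (P), (G) and (U), fix $0\le\delta<1/2$ and $0<\varepsilon<1$, and let $L$ be large. Suppose a sample $X$ of $m$ points satisfies*
$$\log\Delta(X)\le\varepsilon L/4,\qquad (1-H(\delta))\,m\le(1-\varepsilon)cL^3.$$
*Then every labeling of $X$ is realized, with at most $\delta m$ errors, by a $\Lambda$-program over $F$ of length at most $L$.*

*Proof.* Use Lemmas 2–5 with $L'=\lfloor(1-0.3\varepsilon)L\rfloor$ in place of $L$. Since $(1-0.3\varepsilon)^3>1-\varepsilon$ and $b/B\to1-H(\delta)$, we have $m\le(1-\eta)NB$ for a fixed $\eta>0$. Compute the key, apply $h_1$, read the word, apply $h_2$ and subtract $1/2$. After the signs are removed, the length is at most $\varepsilon L/4+L'+o(L)$, which is less than $L-2$.

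If $\Lambda=\mathbb Z$, we must also remove denominators. Scaling the two factors of a product by positive integers scales the product by a positive integer. Inductively, we can thus compute a known positive integer multiple of every value using integer coefficients.

In (G), the applications of $g$ need their unscaled arguments. They form two runs of the iteration $z\mapsto Mg(z)$, one in the main instructions and one in the reading stage. This iteration already has integer coefficients, so one division at the start of each run suffices. The output is multiplied by a positive integer, which preserves the labels. □

## 5. Counting Labelings

The next argument is a variant of that of Warren (1968) in which each coefficient has its own degree. We use the multihomogeneous Bézout inequality (Morgan and Sommese (1987)): if $W$ polynomials in $W$ variables all have degree at most $e_j$ in the $j$-th variable, for each $j$, then they have at most $W!\,e_1\cdots e_W$ isolated common complex zeros.

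**Lemma 6.** *Let $f$ be a fixed polynomial of degree $D\ge2$, and let $\lambda=\log D$. On any $m$ points, the $\mathbb R$-programs over $\mathcal A\cup\{f\}$ of length at most $L$ realize at most $2^{\beta(\lambda)L^3+\mathcal O(L^2\log(mL))}$ labelings.*

*Proof.* Pad the programs to length $L$, and fix one of the $3^L$ sequences of operators. Put $(r_i,d_i)=(2,2)$ for a product or quotient, and $(r_i,d_i)=(1,D)$ for $f$. Instruction $i$ has $r_i(n+i)$ coefficients. Let $\theta\in\mathbb R^W$, with $W=\mathcal O(L^2)$, collect all the coefficients.

At a sample point $x$, write $1$, the variables and the values computed so far as quotients of polynomials in $\theta$, with a common denominator $q$. Let the next arguments be $A/q$ and, for a binary instruction, $B/q$. A new common denominator is $q^2$, $qB$ or $q^D$, according to the operator. It is nonzero wherever the program is defined.

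The new numerators and denominator are forms of degree $d_i$ in the old ones, and have degree at most $d_i$ in the new coefficients. Hence the output has the sign of a polynomial $P_x(\theta)$, its numerator times its denominator, whose degree in each coefficient of instruction $i$ is at most $2d_i\cdots d_L$. Its degree in each output coefficient is at most one. Denote these degree bounds by $e_1,\dots,e_W$.

Slightly lowering the constant term of the output preserves the labeling and makes all outputs nonzero. The number of labelings is thus at most the number of connected components of $\{P\ne0\}$, where $P=\prod_xP_x$. For $y\in\mathbb R^W$, the function
$$\ln|P(\theta)|-\tfrac12\|\theta\|^2+\langle y,\theta\rangle$$
has a maximum in each component. By Sard's theorem, we may take $y$ to be a regular value of $\theta\mapsto\theta-\nabla P/P$. The maxima are then nondegenerate solutions of $\partial_jP=(\theta_j-y_j)P$, $1\le j\le W$. There are at most $W!\prod_j(me_j+1)$ of these, and the logarithm of this number is
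$$\sum_{i<j}r_i\,i\log d_j+\mathcal O(L^2\log(mL)).\tag{5}$$

It remains to maximize over the operators. Let $\chi$ be $1$ on $((i-1)/L,i/L]$ when instruction $i$ is arithmetic, and $0$ otherwise. Put $\mu=\lambda-1\ge0$. The sum in (5) equals $J(\chi)L^3+\mathcal O(L^2)$, where
$$\begin{aligned}J(\chi)&=\iint_{0<s<s'<1}s\,(1+\chi(s))(\lambda-\mu\chi(s'))\,ds\,ds'\\&=\frac\lambda6+\int_0^1\Big(\lambda s(1-s)-\frac{\mu s^2}2\Big)\chi(s)\,ds-\frac\mu2\int_0^1\Big(\int_s^1\chi\Big)^2ds.\end{aligned}$$
The last expression shows that $J$ is concave on functions $\chi:[0,1]\to[0,1]$.

Let $\chi^*$ be the indicator of $[0,a]$, with $a=\lambda/(2\lambda-1)$. The gradient of $J$ at $\chi^*$ is
$$\lambda s(1-s)-\frac{\mu s^2}2-\mu\int_0^a\min(s,s')\,ds'.$$
For $s\le a$ this equals $\lambda s(a-s)\ge0$. For $s\ge a$ it equals $\lambda s(a-s)-\mu(s-a)^2/2\le0$. By concavity, $\chi^*$ is a maximizer. Finally,
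$$J(\chi^*)=\frac\lambda6+\frac{\lambda a^2}2-\frac{(2\lambda-1)a^3}3=\beta(\lambda).\qquad\square$$

## 6. VCD of Straight Line Programs with Analytic Instructions

We can now state and prove the main results.

**Theorem 1.** *For $F=\{+,-,*\}$ or $F=\mathcal A$, and for $\Lambda=\mathbb Z$ or $\mathbb R$,*
$$V_\Lambda(F,L)=(1/3+o(1))L^3.$$
*If $f$ is a polynomial of degree $D\ge2$ whose graph meets some line in $D$ distinct real points, then*
$$V_{\mathbb R}(\mathcal A\cup\{f\},L)=(\beta(\log D)+o(1))L^3.$$

*Proof.* For the lower bounds, apply Proposition 1 in situations (P) and (U), with $\delta=0$, to equally spaced points on a line. For the upper bounds, compare $2^m$ with the count in Lemma 6, taking $f(z)=z^2$ for the first assertion. □

**Theorem 2.** *Let $f$ be a non-conic analytic function on an open interval, or a transcendental analytic function on a connected open set in any number of variables. Then*
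$$\liminf_{L\to\infty}\frac{V_{\mathbb R}(\mathcal A\cup\{f\},L)}{L^3}\ \ge\ \alpha(\log\sqrt5)\ >\ 0.338\ >\ \frac13.$$
*For unary $f$, the same bound holds for $V_{\mathbb Z}$ if $\omega_f>0$ somewhere, and in particular if $f$ is analytic on all of $\mathbb R$. If $f''$ changes sign, the lower limit is at least $\alpha(\log3)>0.376$ for $V_{\mathbb Z}$ and at least $\beta(\log3)>0.405$ for $V_{\mathbb R}$.*

*Proof.* Let $f$ be unary. Parts 1 and 2 of Lemma 1 give situation (G) with $k=2$ and $d=5$. Part 3 gives situation (U) with $d=3$. After clearing denominators, it also gives situation (G) with $\Lambda=\mathbb Z$, $k=1$ and $d=3$. In each case we apply Proposition 1 as before.

For several variables, it suffices to find a non-conic restriction of $f$ to a segment parallel to an axis, since that restriction costs one instruction. Suppose there is none. For each variable $z_i$, the Wronskian of $1,z_i,f,z_i^2,z_if,f^2$ with respect to $z_i$ then vanishes on a real box, and hence on a complex polydisc. Thus $f$ is algebraic in each variable separately. A holomorphic function on a polydisc with this property is algebraic (Bochner and Martin (1948), Chapter IX), a contradiction. □

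**Corollary 1.** *Let $f$ be a unary analytic operator that is rational or transcendental. Then $V_{\mathbb R}(\mathcal A\cup\{f\},L)\sim L^3/3$ if and only if $f$ is computed by an $\mathbb R$-program over $\mathcal A$ of length at most one.*

*Proof.* If $f$ has such a program, adding it changes nothing. Conversely, Theorem 2 forces $f$ to be a rational function $p/q$, in lowest terms, whose graph lies on a conic. The irreducible polynomial $q(z)y-p(z)$ divides the equation of that conic, so $\deg p\le2$ and $\deg q\le1$. Hence $f$ is an affine function plus a multiple of $z^2$ or of some $1/(z-z_0)$. □

Table 1 collects some cases. For the natural logarithm, $\omega_f=2z^{-6}>0$. The analytic quotient $x/\sqrt{1+y^2}$ of Ni et al. (2013) is covered by setting $x=1$.

*Table 1: Coefficient of $L^3$ in the VCD. Inequalities refer to the lower limit.*

| Operator added to $\mathcal A$ | $\mathbb Z$-programs | $\mathbb R$-programs |
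|---|---|---|
| none | $=1/3$ | $=1/3$ |
| exp or log | $>0.338$ | $>0.338$ |
| sigmoid, arctan, $e^{-z^2}$, sin on $(-\pi,\pi)$, or analytic quotient | $>0.376$ | $>0.405$ |
| $z^3$ | $>0.376$ | $=0.40509\ldots$ |
| Chebyshev polynomial $T_D$ | $\ge\alpha(\log D)$ | $=\beta(\log D)$ |

Montaña et al. (2016) close by suggesting that Rademacher complexity could give better bounds for particular distributions. For the associated classifiers we can compute its limit. Let $\mathcal R_L(X)$ be the expectation, over uniformly random labelings of $X$, of $1-2e$, where $e$ is the least fraction of errors made by a program of length at most $L$.

**Theorem 3.** *Consider any family in Theorem 1, and let $c$ be its constant. Let $X_L$ be samples of $m$ points with $m/L^3\to\mu\in(0,\infty)$ and $\log\Delta(X_L)=o(L)$.*

1. *If $\mu<c$, every labeling of $X_L$ is realized for large $L$.*
2. *If $\mu>c$, only a fraction $2^{-\Omega(L^3)}$ of the labelings is realized. Moreover, $\mathcal R_L(X_L)\to1-2\delta_0$, where $\delta_0\in(0,1/2)$ solves $1-H(\delta_0)=c/\mu$.*

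*Part 1 also holds for the families and lower bounds of Theorem 2.*

*Proof.* Part 1 and the last assertion are Proposition 1 with $\delta=0$. For part 2, a Hamming ball of radius $\delta m$ has at most $2^{H(\delta)m}$ elements. By Lemma 6, the fraction of labelings that can be fitted with at most $\delta m$ errors is at most
$$2^{(c+o(1))L^3-(1-H(\delta))m}.$$
This is $2^{-\Omega(L^3)}$ for each fixed $0\le\delta<\delta_0$. For each fixed $\delta_0<\delta<1/2$, Proposition 1 fits every labeling with at most $\delta m$ errors. Thus $e\to\delta_0$ in probability, and so in expectation. □

An independent sample from a bounded density with bounded support has spread $m^{\mathcal O(1)}$ with probability tending to one. All such distributions therefore have the same threshold and the same limiting Rademacher complexity. For example, on $\lfloor0.335L^3\rfloor$ such points, arithmetic programs realize an exponentially small fraction of the labelings, whereas programs with exp realize all of them.

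**Remark 1.** We have not used the estimate of Montaña et al. (2016), and its stated dependence on the degree of the Pfaffian chain needs correction. For $n=2$ and the chain consisting of $T_D$, it reads $\mathcal O(L^4+L^2\log(LD))$.

Let $k=\lfloor L/3\rfloor$, and let $P$ be a polynomial of degree less than $k^2$ with rational coefficients. By the method of Paterson and Stockmeyer (1973) and one division, a $\mathbb Z$-program of length $3k$ computes $T_{D^k}(x_2P(x_1))$. Consider the points $(i,16^j/D^k)$ with $1\le i\le k^2$ and $1\le j\le(k\log D)/4$. The values $\theta=P(i)\in[0,1/2]\cap\mathbb Q$ can be chosen independently.

At the $j$-th point of row $i$, the output is the cosine of a phase whose derivative in $\theta$ has absolute value between $16^j$ and $2\cdot16^j$. Every interval of length $8/16^j$ in $[0,1/2]$ therefore contains one of length $8/16^{j+1}$ on which this output has a prescribed sign. So the points are shattered, and the VCD is $\Omega(L^3\log D)$ uniformly in $D$. For $D=2^{L^2}$ this is $\Omega(L^5)$, so the implied constant in that estimate cannot be independent of $D$.

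## 7. Conclusions and Future Work

The non-scalar length alone does not determine the classification capacity of SLPs. Division and real constants leave its leading term unchanged. Every transcendental operator increases it for real coefficients, and the usual ones do so even for integer coefficients. These differences appear on ordinary samples. Our programs use very large coefficients, so the results describe the hypothesis classes and make no claim about the models that a genetic search will find.

Several questions remain. For transcendental operators we prove only lower bounds, and we do not know whether $V_{\mathbb R}(\mathcal A\cup\{\exp\},L)/L^3$ is bounded. Our lower bounds persist when sign, protected division or square root is added, but Lemma 6 does not cover these operators, and we do not know whether they change the constant $1/3$. It is also open whether the hypothesis on $\omega_f$ can be removed for integer coefficients.
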